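# A Short Proof of the Computation-Risk Tradeoff for Covariance-Thresholded Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Shender and Lafferty on ridge regression with a hard-thresholded sample covariance. We substitute the true coefficient vector into the thresholded linear system and bound the residual, using one scalar inequality and the variance of a sample mean. In the fixed-dimensional setting of the theorem, no concentration inequality is needed. The resulting risk bound implies the original one and has a milder dependence on the sparsity parameter. The same assumptions make the system well conditioned, so that gradient descent solves it in near-linear time. An example shows that a stability factor, which the original proof absorbs into its constants, cannot be dropped.

## 1. Introduction

A large regression problem can be made cheaper by replacing its normal equations with a sparse approximation. To choose the approximation, one needs to know how much accuracy it costs. Shender & Lafferty (2013) answered this question for the estimator

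$$\widehat\beta_{t,\lambda}=(\mathbb S_t+\lambda I)^{-1}\boldsymbol b_n. \tag{1}$$

Here $\mathbb S_t$ is the sample covariance with all entries of magnitude at most $t$ set to zero, and $\boldsymbol b_n$ is the sample covariance between the covariates and the response. They bound the excess risk in terms of $t$ and $\lambda$, and the running time in terms of the number of surviving entries.

Their proof passes through two intermediate estimators. It relies on a covariance thresholding theorem, concentration bounds for random matrices and quadratic forms, and the eigenvalue inequalities of von Neumann, Ostrowski and Mirsky. Our contribution is a proof that uses none of these. The true coefficient vector nearly solves the system defining (1), and that system is stable, so its solution is close to the truth.

Section 2 describes earlier work and what we take from it. Section 3 states the theorem and the identity behind the proof, and Section 4 gives the assumptions and a finite-sample bound. Section 5 tests the hypotheses on examples. The proofs are in Section 6.

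## 2. Related Work

We know of no proof of the theorem other than the original one, but its ingredients have been studied extensively.

Bickel & Levina (2008) bounded the operator norm error of the thresholded covariance. Related arguments appear in Rothman et al. (2009), and Wainwright (2019, Section 6.5) gives a short entrywise proof on the event that every sampling error is at most $t/2$. For fixed $p$ and $t\asymp n^{-1/2}$, the threshold recommended by Shender and Lafferty, the probability of that event need not tend to one. Our Lemma 2 is a variant of this argument that holds for every sample and every threshold. The idea of comparing each entry with $\min(|\Sigma_{ij}|,t)$ and collecting the exceptions in a remainder matrix appears in Cai & Zhou (2012).

For ordinary ridge regression, Mourtada & Rosasco (2022) give an elementary alternative to the analysis of Hsu et al. (2011), on which the original proof builds. Like them, we compute expectations instead of tail probabilities. Their argument, however, uses rank-one updates of the sample covariance, a structure that thresholding destroys. We never take the expectation of a quantity involving a random inverse.

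Bounding an error by a residual is standard in numerical linear algebra. Yang et al. (2014) use this device in the $\ell_\infty$ norm, for a sparse regression estimator that also inverts a thresholded covariance. Dicker (2011) studies ridge estimators built from norm-consistent covariance estimates.

For the running time, Shender and Lafferty invoke the solver of Koutis et al. (2011) for symmetric diagonally dominant systems. We use the classical Richardson iteration, that is, gradient descent with a fixed step (Saad, 2003, Chapter 4).

## 3. Setup and Overview of Results

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)^T$ has mean zero and covariance $\Sigma$, and $Y=X^T\beta^*+\varepsilon$. The noise is independent of $X$, with mean zero and variance $\sigma^2$; it need not be Gaussian. With design matrix $\mathbb X$ and response vector $\mathbb Y$, put

$$\mathbb S=\tfrac1n\mathbb X^T\mathbb X,\qquad \boldsymbol b_n=\tfrac1n\mathbb X^T\mathbb Y,\qquad \mathbb S_t=T_t(\mathbb S),$$

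where $T_t(s)=s\,\mathbf 1(|s|>t)$ acts entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^T\Sigma v$. The excess risk of $\beta$ is $\|\beta-\beta^*\|_\Sigma^2$.

Throughout, $\Sigma$ belongs to the Bickel–Levina class $U_{q,\epsilon_0}$, with $0\le q<1$. This means that

$$\max_i\Sigma_{ii}\le M,\qquad \max_i\sum_j|\Sigma_{ij}|^q\le c_0,\qquad \lambda_{\min}(\Sigma)\ge\epsilon_0>0,$$

where $c_0=c_0(p)$ and $0^0=0$. As in Shender & Lafferty (2013), the model and its dimension are fixed unless stated otherwise. The parameters $t>0$ and $\lambda\ge0$ may vary with $n$. Running times assume that $\boldsymbol b_n$ and a sparse representation of $\mathbb S_t$ are given, and exclude the $O(p)$ cost of reading $\boldsymbol b_n$ and writing the answer.

The following is their Theorem 1, without the restriction $\lambda=O(n^{-1/2})$. We make explicit two conditions that are implicit there: $\beta^*\ne0$, and boundedness of the stability factor $K$ defined in (6). Section 5 shows that the statement is false if either is omitted.

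**Theorem 1.** *Under the assumptions of Section 4, suppose that $\beta^*\neq0$ and $K=O_P(1)$. The latter condition is automatic if $t\to0$. Then*

$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma=O_P\Big(\big(t^{1-q}+t^{-q}n^{-1/2}+\lambda\big)\|\beta^*\|\Big). \tag{2}$$

*If $\mathbb S_t+\lambda I$ is diagonally dominant and $\mathbb S_t$ has $m$ nonzero entries, the estimator can be computed to relative accuracy $1/n$ in time $\widetilde O(m\log p\log n)$. In fact, $O_P(m\log n)$ operations suffice.*

Write

$$A=\mathbb S_t+\lambda I,\qquad D=\mathbb S_t-\Sigma,\qquad z=\boldsymbol b_n-\Sigma\beta^*.$$

Subtracting $A\beta^*$ from both sides of $A\widehat\beta_{t,\lambda}=\boldsymbol b_n$ gives

$$A(\widehat\beta_{t,\lambda}-\beta^*)=z-(D+\lambda I)\beta^*. \tag{3}$$

The vector $z$ is a centered sample mean, which accounts for the noise and the random design together. The matrix $D$ can be bounded one entry at a time. The only property of $A$ that the risk bound uses is its smallest eigenvalue.

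## 4. Main Results

Let $\mu=\lambda_{\min}(\Sigma)+\lambda$. The assumptions are those of Shender and Lafferty:

1. $\|D\|<\mu$.
2. $X$ is sub-Gaussian: $\mathbb E\exp(v^TX)\le\exp(\alpha^2\|v\|^2)$ for all $v\in\mathbb R^p$.

For fixed $p$, we use Assumption 2 only through its standard consequence

$$\mathbb E(v^TX)^4\le L^2\|v\|^4,\qquad L=8\alpha^2. \tag{4}$$

By the Cauchy–Schwarz inequality, (4) also gives $\|\Sigma\|\le L$. Since $A=\Sigma+\lambda I+D$, Assumption 1 gives

$$\lambda_{\min}(A)\ge\mu-\|D\|=\mu/K>0, \tag{5}$$

where

$$K=\frac{\mu}{\mu-\|D\|}. \tag{6}$$

We set $K=\infty$ when Assumption 1 fails. This is the factor $K_{t,\lambda}$ in equation (42) of Shender & Lafferty (2013), which is treated as bounded in their equation (61).

Finally, with $\lambda_j(\Sigma)$ denoting the eigenvalues of $\Sigma$, define

$$d_{2,\lambda}=\sum_{j=1}^p\Big(\frac{\lambda_j(\Sigma)}{\lambda_j(\Sigma)+\lambda}\Big)^2,\qquad R=\|T_{t/2}(\mathbb S-\Sigma)\|_F .$$

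The first two lemmas control the right side of (3). The third concerns computation.

**Lemma 2.** *For every sample and every $t>0$, we have $\|D\|\le2c_0t^{1-q}+R$.*

**Lemma 3.** *Under (4),*

$$\mathbb E\|z\|^2\le\frac pn\big(L\sigma^2+L^2\|\beta^*\|^2\big),\qquad \mathbb ER^2\le\frac{L^2p^2}{n}.$$

**Lemma 4.** *Suppose that Assumption 1 holds and $A$ is diagonally dominant. For $0<\eta\le1/2$, gradient descent finds $x$ with $\|x-\widehat\beta_{t,\lambda}\|_A\le\eta\|\widehat\beta_{t,\lambda}\|_A$ in $O\big(KM\epsilon_0^{-1}m\log(1/\eta)\big)$ operations.*

Inserting Lemmas 2 and 3 into (3) yields the general risk bound.

**Theorem 5.** *Let Assumption 2 hold, and let $n$, $p$, $t>0$, $\lambda\ge0$ and $\delta\in(0,1)$ be arbitrary. Outside an event of probability at most $\delta$, whenever Assumption 1 holds,*

$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma^2\le\frac{CK^2}{\delta}\Big(\frac{\sigma^2d_{2,\lambda}}n+\Big\{c_0^2t^{2(1-q)}+R^2+\frac pn+\lambda^2\Big\}\|\beta^*\|^2\Big), \tag{7}$$

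*where $C=4L\max(4,L^2)/\epsilon_0^2$. Consequently, if $K=O_P(1)$, then*

$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma^2=O_P\Big(\frac{\sigma^2d_{2,\lambda}}n+\Big\{c_0^2t^{2(1-q)}+\frac pn+\lambda^2\Big\}\|\beta^*\|^2\Big) \tag{8}$$

*in each of the following cases.*

*(a) The dimension $p$ is fixed, and the thresholds are arbitrary.*

*(b) $p\to\infty$ with $p<n$, and $t\ge C_1\alpha^2\sqrt{\log p/n}$ for a sufficiently large absolute constant $C_1$. In this case the implied constant depends on the model only through $\alpha$, $\epsilon_0$ and the bound on $K$.*

Remarks:

1. Case (a) implies the detailed form of the original result, Theorem 6 of Shender & Lafferty (2013). That bound is (8) with $c_0^2t^{2(1-q)}$ replaced by
$$2M^{3(1-q)}c_0^5\Big(t^{-q}\sqrt{\tfrac{\log p}{n}}+t^{1-q}\Big)^2 .$$
This expression is at least $2\epsilon_0^3c_0^2t^{2(1-q)}$, because $M^{1-q}c_0\ge\Sigma_{11}\ge\epsilon_0$. Its order is smallest when $t\asymp n^{-1/2}$, where its two terms balance. For this threshold, $\lambda=t^{1-q}$ and $\beta^*\ne0$, we have $1/n=O(\lambda^2)$, so (8) gives their rate $O_P(\lambda^2\|\beta^*\|^2)$.

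2. For fixed $p$, Lemmas 2 and 3 give $\|D\|\le2c_0t^{1-q}+O_P(n^{-1/2})$. Hence if $\limsup 2c_0t^{1-q}<\epsilon_0$, then Assumption 1 holds with probability tending to one and $K=O_P(1)$. This covers $t\to0$, and so every case in which the rate in (2) tends to zero.

3. The constant in Lemma 4 involves $KM/\epsilon_0$. A running time free of this factor follows, as in the original paper, by applying Theorem 4.6 of Koutis et al. (2011) directly to $A$. That theorem solves a symmetric diagonally dominant system of order $p$ with $m$ nonzero entries, to relative $A$-norm accuracy $\eta$, in expected time $\widetilde O(m\log p\log(1/\eta))$. The tilde hides a factor $(\log\log p)^2$.

## 5. Examples

The first example shows that Assumption 1 does not suffice without control of $K$. Let $X$ be uniform on $\{-1,1\}^p$, so that $\Sigma=I$. Take $\beta^*\ne0$, $t=1$ and $\lambda=n^{-1/2}$. No entry of $\mathbb S$ exceeds one in magnitude, so $\mathbb S_t=0$ and $\|D\|=1<\mu$. Both assumptions hold, and $A=\lambda I$ is diagonally dominant.

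However, $\widehat\beta_{t,\lambda}=\sqrt n\,\boldsymbol b_n$, and $\boldsymbol b_n\to\beta^*$ in probability. The left side of (2) therefore grows like $\sqrt n$, while the rate on the right stays bounded. Here $K=1+\sqrt n$, so the power of $K$ in (7) is sharp.

Next, if $\beta^*=0$ and the noise is nondegenerate, the rate in (2) is zero but the error is not. Theorem 5 keeps the noise term and covers this case.

The last example explains the restriction on $t$ in case (b). Let $X\sim\mathcal N(0,I)$, $q=0$, $c_0=1$, $t=1/(pn)$ and $p\to\infty$. Then $\|\mathbb S_t-\mathbb S\|\le1/n$, while the first column of $\mathbb S-I$ has norm $(1+o_P(1))\sqrt{p/n}$. Thus $\|D\|$ is not $O_P(t+\sqrt{\log p/n})$. For arbitrary thresholds, the covariance bound used in the original proof is therefore also a statement about fixed $p$.

## 6. Proofs of Technical Results

*Proof of Lemma 2.* Fix an entry, and write $s=\mathbb S_{ij}$, $u=\Sigma_{ij}$ and $e=s-u$. We claim that

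$$|T_t(s)-u|\le\min(|u|,2t)+|T_{t/2}(e)|. \tag{9}$$

If $|s|\le t$, the left side is $|u|$, and $|u|\le t+|e|\le2t+|T_{t/2}(e)|$. If $|s|>t$, the left side is $|e|$. Then either $|e|>t/2$ and it equals the second term, or $|e|\le t/2<|u|$ and it is at most the first. This proves (9).

Replacing the entries of a matrix by upper bounds on their absolute values cannot decrease its operator norm. Since $\min(|u|,2t)\le2t^{1-q}|u|^q$, the first terms in (9) form a nonnegative symmetric matrix whose row sums, and hence whose norm, are at most $2c_0t^{1-q}$. The second terms form a matrix of Frobenius norm $R$. $\square$

*Proof of Lemma 3.* Since $\mathbb E(YX)=\Sigma\beta^*$, the coordinate $z_j$ is the centered average of $n$ independent copies of $YX_j$. By (4) and Cauchy–Schwarz,

$$n\,\mathbb Ez_j^2\le\mathbb E(Y^2X_j^2)=\sigma^2\,\mathbb EX_j^2+\mathbb E\big[(X^T\beta^*)^2X_j^2\big]\le L\sigma^2+L^2\|\beta^*\|^2 .$$

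Likewise, $n\,\mathbb E(\mathbb S_{ij}-\Sigma_{ij})^2\le\mathbb E(X_i^2X_j^2)\le L^2$. Sum over the indices and use $R\le\|\mathbb S-\Sigma\|_F$. $\square$

*Proof of Lemma 4.* Let $h=2\max_iA_{ii}$. Diagonal dominance bounds the absolute row sums of $A$ by $h$, so $\|A\|\le h$. Since $\|D\|<\mu\le M+\lambda$, we have $h\le2(M+\lambda+\|D\|)\le4(M+\lambda)$. Also $\mu/(M+\lambda)\ge\epsilon_0/M$. By (5), the eigenvalues of $A/h$ therefore lie in $[\epsilon_0/(4KM),\,1]$.

Start at $x_0=0$ and iterate $x_{k+1}=x_k+(\boldsymbol b_n-Ax_k)/h$. Each step multiplies the error by $I-A/h$, so

$$\|x_k-\widehat\beta_{t,\lambda}\|_A\le e^{-k\epsilon_0/(4KM)}\,\|\widehat\beta_{t,\lambda}\|_A .$$

Zero rows of $\mathbb S_t$ give decoupled equations, each solved by one division. On the remaining coordinates a step costs $O(m)$. $\square$

*Proof of Theorem 5.* By (3), (5), Lemma 2 and $\|\Sigma\|\le L$,

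$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma^2\le\frac{4LK^2}{\mu^2}\Big(\|z\|^2+\big\{4c_0^2t^{2(1-q)}+R^2+\lambda^2\big\}\|\beta^*\|^2\Big). \tag{10}$$

By Lemma 3 and Markov's inequality, $\|z\|^2\le p(L\sigma^2+L^2\|\beta^*\|^2)/(n\delta)$ with probability at least $1-\delta$. Each summand of $d_{2,\lambda}$ is at least $(\lambda_{\min}(\Sigma)/\mu)^2$, so $p/\mu^2\le d_{2,\lambda}/\epsilon_0^2$. Use this for the term containing $\sigma^2$, and use $\mu\ge\epsilon_0$ for the others. This gives (7).

In case (a), Lemma 3 gives $R^2=O_P(1/n)$, and (8) follows.

For the extension (b), we use the scalar Bernstein inequality for products of sub-Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). It states that, for an absolute constant $c>0$ and all $a>0$,

$$P\big(|\mathbb S_{ij}-\Sigma_{ij}|>\alpha^2a\big)\le2\exp\big(-cn\min(a,a^2)\big).$$

Take $a=t/(2\alpha^2)$ and $C_1=2\max(1,3/c)$. Since $\log p\le n$, the right side is at most $2p^{-3}$. A union bound gives $P(R\ne0)\le2/p\to0$, so (8) again follows from (7). $\square$

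*Proof of Theorem 1.* Since $d_{2,\lambda}\le p$, and $p$, $\sigma$ and $\beta^*\neq0$ are fixed, (8) gives

$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma=O_P\big((t^{1-q}+n^{-1/2}+\lambda)\|\beta^*\|\big).$$

This implies (2), because $n^{-1/2}\le t^{-q}n^{-1/2}$ when $t\le1$, and $n^{-1/2}\le t^{1-q}$ when $t>1$. The assertion about $t\to0$ is Remark 2. The running times follow from Lemma 4 and Remark 3 with $\eta=1/n$. $\square$

## 7. Conclusion

The tradeoff for covariance-thresholded regression follows from the residual identity (3), the scalar inequality (9) and a variance calculation. The eigenvalue bound (5) serves twice: it converts a small residual into a small risk, and it makes gradient descent converge quickly.

Thresholding enters the risk analysis only through Lemma 2. Any symmetric sparse approximation of the covariance with an operator norm guarantee can be substituted into (3). It would be interesting to know which such approximations give the least risk for a prescribed number of nonzero entries.
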